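# Probe Scheduling with Guarantees That Hold at All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic probe schedule can detect silent failures quickly at most times and still be slow for a failure that starts at an unlucky moment. We ask what it costs to remove the unlucky moments, in the subset-test model of Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur.

For the maximum weighted detection time, we show that the optimal worst-time cost is at most 17 times the optimal time-average cost. The earlier bounds are logarithmic in the number $n$ of elements. More generally, suppose that a bound on a sum of nondecreasing per-element costs holds a $\delta$ fraction of the time. It can then be made to hold always, up to a constant factor, if detection times are stretched by $O(\log(2/\delta))$. This order of stretch is optimal.

For arbitrary monotone homogeneous costs, the largest ratio between the two optima is $\Theta(\log\log n)$, and we determine the necessary stretch, up to constants, for every $1/n\le\delta<1$. For monotone norms the ratio is $O(\log\log\log n)$. We do not know whether this last bound is tight.

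## 1 Introduction

A network element that fails silently stays undetected until a probe passes through it. A monitoring system therefore sends probes continuously, each testing a subset of the elements. The delay depends both on which element fails and on when it fails.

Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur [1] classify objectives by how they quantify over elements and over time. Two of their objectives use the largest weighted detection time among the elements. One, $\mathsf E_t\mathsf M_e$, averages this quantity over time. The other, $\mathsf M_e\mathsf M_t$, takes its worst value. Both are compared in [1] with the memoryless optimum, and both can exceed it by a logarithmic factor. This leaves open how far they can be from each other. We ask a more general question:

*If a schedule is good most of the time, is there a schedule that is nearly as good all of the time?*

Some loss is unavoidable. Take two elements with priorities $1$ and $1/k$, each with its own test. Probing the second element once every $k$ steps gives average cost $1+1/k$, while every schedule has a time of cost at least $2$. When there are many priorities, the obvious repairs fail. Deleting a bad stretch removes probes that low-priority elements need, and repeating a short good stretch starves the same elements. Repairing each time scale separately works, but loses a logarithmic factor.

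We first present *bisection schedules*, which reorder a given schedule by repeated necklace splitting. They give
$$\text{opt}_D\text{-}\mathsf M_e\mathsf M_t\le 17\cdot \text{opt}_D\text{-}\mathsf E_t\mathsf M_e$$
on every instance. The best earlier bounds that we know are logarithmic [1, 2]. The method extends to sums of nondecreasing per-element costs, and hence to all weighted $\ell_r$ norms. For these costs, a guarantee that holds a $\delta$ fraction of the time can be made permanent with stretch $O(\log(2/\delta))$, independently of $n$.

We then allow the cost at a given time to be any monotone homogeneous function of the detection times. An example is a specification that offers several deadline profiles and asks that one of them be met. Here the loss is unbounded, and its exact order is $\log\log n$. The upper bound comes from *replay schedules*, which run a few shifted copies of the given schedule and occasionally restart them. The lower bound already holds for singleton tests. A variant of the construction gives $O(\log\log\log n)$ for monotone norms, so the lower bound cannot be attained by a norm.

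Our results compare optima. We do not analyze running times or optimize constants.

Section 2 gives the model. Sections 3 and 4 treat bisection and replay schedules, and Section 5 discusses related work. Two longer proofs appear in the appendices.

## 2 Model

An instance has $n\ge2$ elements with priorities $p_e>0$, and a collection of tests. Each test is a subset of the elements, and each element belongs to some test.

A deterministic schedule is a sequence $\sigma=\sigma_0,\sigma_1,\dots$ of tests that covers every element infinitely often. The *detection time*, which counts the detecting probe, is
$$T_\sigma(e,t)=\min\{h\ge1: e\in\sigma_{t+h-1}\}.$$
We write $T_\sigma(t)$ for the vector of these values and $\sigma[t,t+h)$ for the set $\{\sigma_t,\dots,\sigma_{t+h-1}\}$. All schedules that we construct are cyclic, and therefore valid in the sense of [1].

A *block* is a dyadic interval $[i2^j,(i+1)2^j)$, and $j$ is its *level*. Its *parent* is the block of level $j+1$ that contains it. We write $\log$ for $\log_2$.

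### 2.1 Objectives

A *cost* is a nonnegative function $F$ of the vector of detection times, nondecreasing in each coordinate. It defines two objectives,
$$\mathsf M_tF[\sigma]=\sup_tF(T_\sigma(t)),\qquad \mathsf E_tF[\sigma]=\lim_{h\to\infty}\frac1h\sum_{t<h}F(T_\sigma(t)),$$
the second for schedules on which the limit exists. The prefix $\text{opt}_D$ denotes the infimum over deterministic schedules. The *time gap* of $F$ on an instance is
$$\text{opt}_D\text{-}\mathsf M_tF\ /\ \text{opt}_D\text{-}\mathsf E_tF .$$
For $F(x)=\max_ep_ex_e$, the two objectives are $\mathsf M_e\mathsf M_t$ and $\mathsf E_t\mathsf M_e$.

A cost is *separable* if $F(x)=\sum_ef_e(x_e)$, with each $f_e$ nonnegative and nondecreasing. It is *homogeneous* if it is defined and positive on all positive real vectors and satisfies $F(\lambda x)=\lambda F(x)$ for $\lambda>0$. Monotone norms are homogeneous costs.

### 2.2 Availability

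A set $G$ of *good* times has *availability* $\delta$ if $\limsup_h|G\cap[0,h)|/h\ge\delta$. If $\mathsf E_tF[\sigma]=A>0$ and $c>1$, then by Markov's inequality the times of cost at most $cA$ have availability $1-1/c$.

If $G$ has availability $\delta$, then for every $N$ some window of $N$ consecutive times contains at least $\delta N$ good times. Otherwise every window would contain at most $\lceil\delta N\rceil-1$, and the upper density would be less than $\delta$. By dropping a prefix of $\sigma$, we always take this window to be $[0,N)$.

## 3 Bisection schedules

We use the theorem of Hobby and Rice [3]. *Given $m$ integrable real functions on a bounded interval, one can make at most $m$ cuts and color the resulting subintervals alternately with two colors, so that each function has the same integral over both colors.*

Repeated bisection could break a schedule into many short fragments. The following lemma, which is close to a theorem of Stromquist and Woodall [4], prevents this. An *$r$-piece* is a union of at most $r$ bounded real intervals of the form $[a,b)$.

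**Lemma 3.1.** *Let $r$ be even, and let at most $r$ integrable functions be given on an $r$-piece $P$. Then $P$ can be partitioned into two $r$-pieces, each carrying half of the integral of every function.*

*Proof.* Extend the functions by zero to the convex hull of $P$. Add one more function, which vanishes on $P$ and spreads mass $1$ uniformly over each gap between consecutive components of $P$. Apply the Hobby–Rice theorem.

There are at most $r+1$ cuts, so each color receives at most $r/2+1$ subintervals. There are at most $r-1$ gaps, so each color contains at most $r/2-1$ entire gaps. A subinterval that contains $c$ entire gaps meets $P$ in at most $c+1$ intervals. Each color therefore meets $P$ in at most $r$ intervals. ∎

Let $N$ be a power of two. We bisect $[0,N)$ recursively, always including the constant function $1$, until the pieces have length $1$. We number these *unit pieces* from left to right in the recursion tree. The *probes of a piece* are the tests $\sigma_x$ for the integers $x$ in it. The *bisection schedule* cycles through the unit pieces and performs their probes. The probes of any piece in the tree are thus performed consecutively.

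### 3.1 Average time versus worst time

**Theorem 3.2.** *On every instance,*
$$\text{opt}_D\text{-}\mathsf E_t\mathsf M_e\ \le\ \text{opt}_D\text{-}\mathsf M_e\mathsf M_t\ \le\ 17\cdot\text{opt}_D\text{-}\mathsf E_t\mathsf M_e .$$

*Proof.* The first inequality is immediate. For the second, suppose that $H(t)=\max_ep_eT_\sigma(e,t)$ has time average $A$. Note that $A\ge p_e$ for all $e$. Fix a power of two $N\ge 8A/\min_ep_e$.

The infimum of the mean of $H$ over windows of $N$ positive times is at most $A$. It is attained, because $H$ takes only finitely many values below any bound. After dropping a prefix, we have
$$\int_0^NH(\lceil x\rceil)\,dx=\sum_{t=1}^NH(t)\le AN.$$
Build the bisection schedule $\tau$ with $r=2$, using the functions $1$ and $H(\lceil x\rceil)$. On a piece of length $\lambda$, the second function has integral at most $A\lambda$.

Suppose that no probe of such a piece covers $e$. For $x$ in a component $[a,b)$ of the piece,
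$$T_\sigma(e,\lceil x\rceil)\ge\lceil b\rceil-\lceil x\rceil+1>b-x .$$
Integrating over the components, of lengths $\lambda_1+\lambda_2=\lambda$, gives
$$A\lambda>p_e(\lambda_1^2+\lambda_2^2)/2\ge p_e\lambda^2/4 .$$
Hence every piece of length at least $4A/p_e$ covers $e$.

Let $\lambda$ be the power of two in $[4A/p_e,8A/p_e)$. A piece of length $\lambda$ has at most $\lambda+1$ probes, so consecutive probes of $e$ in $\tau$ are at most $2\lambda+1$ steps apart. Therefore $p_eT_\tau(e,t)<16A+p_e\le17A$ for all $t$. ∎

The example in the introduction shows that $17$ cannot be replaced by a constant smaller than $2$.

### 3.2 Separable costs

**Theorem 3.3.** *Let $F$ be separable. Suppose that $F(T_\sigma(g))\le A$ on a set of times $g$ with availability $\delta\in(0,1]$. Then there is a cyclic schedule $\tau$ such that*
$$F(\lceil T_\tau(t)/K\rceil)\le34A\quad\text{for all }t,\qquad K=O(\log(2/\delta)).$$
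*The ceiling is taken coordinatewise, and the implied constant is absolute.*

The proof is in Appendix B.

Deadlines $d_e$ are expressed by $f_e(x)=\mathbf 1[x>d_e]$ and $A=0$. Thus, if all deadlines are met simultaneously a $\delta$ fraction of the time, then the deadlines $Kd_e$ can be met always.

The usual harmonic example shows that the order of $K$ is optimal. Take singleton tests for the elements $e=1,\dots,\lfloor1/\delta\rfloor$, with $d_e=e$. Round robin meets all deadlines once per cycle. A schedule that always meets the deadlines $Kd_e$ probes $e$ with frequency at least $1/(Ke)$. Hence $K\ge\sum_e1/e\ge\ln(1/\delta)$.

**Corollary 3.4.** *The time gap of a weighted $\ell_r$ norm is bounded by an absolute constant, uniformly over $1\le r\le\infty$.*

*Proof.* The case $r=\infty$ is Theorem 3.2. For finite $r$, suppose that the norm has time average $A$. Apply Theorem 3.3 to its $r$-th power, with bound $(2A)^r$ and $\delta=1/2$. The resulting norm is always at most $34^{1/r}\cdot2KA$. ∎

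## 4 Replay schedules

To handle all homogeneous costs at once, we compare the vectors of detection times directly. A schedule $\tau$ *follows $(\sigma,G)$ with stretch $K$* if every time $t$ has a *witness* $g\in G$ such that
$$T_\tau(e,t)\le K\,T_\sigma(e,g)\quad\text{for all }e.$$
The same witness must serve all elements. Define
$$\kappa(n,\delta)=\log\left(2+\frac{\log n}{\ln\frac1{1-\delta}}\right).$$
For $n\ge4$ and $\delta\le1/2$, this is $\Theta(\log(1/\delta)+\log\log n)$.

**Theorem 4.1.** *Let $0<\delta<1$.*

1. *For every schedule $\sigma$ on $n$ elements and every set $G$ with availability $\delta$, some cyclic schedule follows $(\sigma,G)$ with stretch $O(\kappa(n,\delta))$.*
2. *If $\delta\ge1/n$, there is such a pair $(\sigma,G)$, with singleton tests and at most $n$ elements, that requires stretch $\Omega(\kappa(n,\delta))$.*

**Theorem 4.2.** *The supremum of the time gap, over homogeneous costs and instances with at most $n$ elements, is $\Theta(\log\log n)$.*

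With a second witness, the stretch is exponentially smaller.

**Theorem 4.3.** *If $G$ has availability $3/4$, there is a cyclic schedule $\tau$ such that every time $t$ has $g,g'\in G$ with*
$$T_\tau(e,t)\le K\max\{T_\sigma(e,g),T_\sigma(e,g')\}\quad\text{for all }e,$$
*where $K=O(\log\log\log n)$ as $n\to\infty$. Consequently, every monotone norm has time gap $O(\log\log\log n)$.*

We describe the common construction first and then prove the three theorems.

### 4.1 Epochs

Let $N=2^L$ be the smallest power of two with $N\ge n$. In this section, blocks are sets of integers.

An *epoch tree* is a family of blocks, called *epochs*, with root $[0,N)$. Every epoch of length greater than $1$ is partitioned into smaller epochs, its *parts*, and carries a set of integer *offsets*. An offset $o$ represents a copy of $\sigma$ that is at position $t+o$ at time $t$. The *generation* of an epoch is its depth in the tree, which is at most $L$. The tree has *load* $R$ if, for every epoch $I$, the epochs contained in $I$ have total length at most $R|I|$.

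Each $t\in[0,N)$ lies in a chain of epochs $I_0\supset I_1\supset\dots\supset I_s=\{t\}$. A time $g$ of $\sigma$ *tracks step $i$ of $t$*, for $0\le i<s$, if $I_i$ has an offset $o$ with
$$|g-t-o|<4|I_{i+1}|.$$

The next lemma shows that the stretch is governed by the load of the tree, however deep the tree is. Its proof is in Appendix A.

**Lemma 4.4.** *Consider an epoch tree with load $R$ and at most $k$ offsets per epoch. Suppose that for each $t\in[0,N)$, every step of $t$ is tracked by some member of a finite set $\Gamma(t)$. Then there is a cyclic schedule $\tau$ such that every time $t'$ has a $t\in[0,N)$ with*
$$T_\tau(e,t')\le O(kR)\cdot\max_{g\in\Gamma(t)}T_\sigma(e,g)\quad\text{for all }e.$$

We obtain offsets as follows. An epoch $I$ has one or two *sources*, which are blocks $v\subseteq[0,N)$ of length $|I|$. A *rotation* is a bijection $\pi:I\to v$ that preserves cyclic order. The difference $\pi(t)-t$ takes at most two values, and we make them offsets of $I$. For a uniformly random rotation, $\pi(t)$ is uniform in $v$.

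Fix some rotations. A *candidate* of a block $J\subseteq I$ is a block of length $|J|$ in $v$ that contains $\pi(t)$ for some $t\in J$ and some chosen $\pi$. We will use the following fact.

> **(∗)** If $w$ is a candidate of $J$, or a half of a candidate of the parent of $J$, then $I$ has an offset $o$ with $|g-t-o|<4|J|$ for all $g\in w$ and $t\in J$.

Indeed, the candidate contains a point $t_0+o$ with $|g-t_0-o|<2|J|$ and $|t-t_0|<2|J|$.

We write $\gamma(v)$ for the fraction of good times in a block $v$.

### 4.2 One witness

*Proof of Theorem 4.1(1).* Put $\theta=(1-\delta)^{1/(L+1)}$. The *slack* of a block in generation $i\le L$ is
$$y_i(v)=1-\frac{1-\gamma(v)}{\theta^{L-i}} .$$
The slack of a block is at most $1$ and equals the average slack of its halves. A good singleton has slack $1$, and any other singleton has slack at most $0$. Also $y_0([0,N))\ge1-\theta$. Since $y_{i+1}=1-\theta+\theta y_i$,
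$$y_i(v)>0\quad\Longrightarrow\quad y_{i+1}(v)\ge\max\{y_i(v),1-\theta\}.\tag{1}$$

Every epoch of generation $i$ will have one source $v$, with $y_i(v)\ge1-\theta$. The root has source $[0,N)$. Consider an epoch $I$ with $|I|\ge2$ and source $v$, and put $y=y_i(v)$. Until we pass to the next generation, slack means $y_i$.

*Choosing the rotations.* Call a block in $v$ *high* if its slack is at least $3y/2$ or it is a good singleton. Call it *low* if its slack is at most $y/2$. Every singleton is high or low, and $v$ is neither. Hence the maximal blocks that are high or low partition $v$. Let $U$ be the union of the high blocks in this partition.

Consider one of these high blocks. Its parent has slack less than $3y/2$. If its sibling is not low, its own slack is less than $5y/2$. If its sibling is low, then the sibling also belongs to the partition, and their two slacks sum to less than $5y/2+y/2$. Therefore
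$$y|v|\le\tfrac52y|U|+\tfrac12y(|v|-|U|),$$
which gives $|U|\ge|v|/4$.

Since $(3/4)^5<1/4$, averaging over independent random rotations gives five rotations with the following property. At least three quarters of the times in $I$ are mapped into $U$ by one of them.

*Choosing the parts.* Starting from $I$, halve blocks repeatedly. Stop at a block $J$ in either of two cases.

1. Some candidate of $J$ is high. Make it the source of $J$.
2. All candidates of $J$ are low. We did not stop at the parent of $J$, so the parent has a candidate that is not low. Make the half of that candidate with larger slack the source of $J$.

We do not stop at $I$, and we always stop at a singleton. The blocks where we stop are the parts of $I$. Their sources have slack greater than $y/2$, so (1) preserves the invariant.

Suppose that $\pi(t)$ lies in a high block $u$ of the partition of $v$. Each block containing $t$ and longer than $u$ has a candidate that properly contains $u$, and this candidate is not low. The block of length $|u|$ containing $t$ has the high candidate $u$. So the part containing $t$ falls under case 1. Parts with high sources therefore cover at least three quarters of $I$.

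*Bounding the load.* Let $\mu(I)$ be the total length of the epochs in $I$, divided by $|I|$. We show by induction on $|I|$ that
$$\mu(I)\le Q:=5+8\ln(1/y).$$
A singleton has $\mu=1$. For a larger epoch, (1) and the induction hypothesis give $\mu(J)\le Q+8\ln2$ for every part $J$. They give $\mu(J)\le Q-8\ln(3/2)$ when the source of $J$ has slack at least $3y/2$. The latter bound also holds when the source is a good singleton, since $1\le5-8\ln(3/2)$. Thus
$$\mu(I)\le1+Q-6\ln(3/2)+2\ln2<Q .$$
Using $1/(1-e^{-z})\le1+1/z$, we conclude that the load is at most
$$5+8\ln\frac1{1-\theta}\le5+8\ln\left(1+\frac{L+1}{\ln\frac1{1-\delta}}\right)=O(\kappa(n,\delta)).$$

The source $\{g\}$ of an epoch $\{t\}$ has positive slack, so $g\in G$. Sources along a chain are nested, so by (∗) the time $g$ tracks every step of $t$. Apply Lemma 4.4 with $k=10$ and $\Gamma(t)=\{g\}$. ∎

### 4.3 The lower bound

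The good set below is the Tribes function of Ben-Or and Linial [5], applied to the binary digits of the time.

**Lemma 4.5.** *Let $r\ge2$ and $M\ge1$ be integers, and put $B=2^r$ and $N=B^M$. Let $\sigma$ be round robin on singleton tests $0,\dots,N-1$. Let $G$ consist of the times whose residue modulo $N$ has a zero among its $M$ digits in base $B$. If $\tau$ follows $(\sigma,G)$ with integer stretch $K$, then $4K\ge r-1$.*

*Proof.* Suppose that $4K<r-1$. Fix a witness $g(t)$, taken modulo $N$, for each time $t$. For $0\le h<N$, the test $g(t)+h \bmod N$ occurs in $\tau[t,t+K(h+1))$.

Fix a digit position $0\le m<M$ and put $u=B^m$. Divide any interval $I$ of $KBu$ times into $B$ *slots* of length $Ku$. We claim that in some slot, no witness has digit $m$ equal to zero.

Assume otherwise. For $a=0,\dots,r-2$, let *class $a$* consist of the tests whose digit $m$ lies in $[2^a,2^{a+1})$. Divide $I$ into windows of $2^{a+2}$ slots. The first slot of each window contains a time $t$ whose witness has digit $m$ equal to zero. The tests $g(t)+h$ with $0\le h<2^{a+1}u$ then include $2^au$ distinct tests of class $a$. They all occur within $K2^{a+1}u$ steps of $t$, and hence inside the window.

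So class $a$ takes at least a $1/(4K)$ fraction of the probes in $I$. The $r-1$ classes are disjoint, which contradicts $4K<r-1$ and proves the claim.

Apply the claim for $m=M-1,\dots,0$, each time inside the slot just found. We reach a time whose witness has no zero digit, a contradiction. ∎

The set $G$ in the lemma has density $1-(1-1/B)^M\ge1-e^{-M/B}$.

*Proof of Theorem 4.1(2).* Put $z=\ln\frac1{1-\delta}\ge1/n$, $\ell=\lfloor\log n\rfloor$ and $X=\ell/z$. The stretch is always at least $1$, so we may assume $X\ge2^8$.

Choose $r=\lfloor\frac14\log X\rfloor$, $B=2^r$ and $M=\lceil Bz\rceil$. Then $G$ has availability $\delta$. Since $X\le n\ell\le2^{2\ell}$, we have $r\le\ell/2$. Also $rBz\le\sqrt X\,z\le\ell/2$. Hence $rM\le\ell$, so $N\le n$. Lemma 4.5 gives stretch $\Omega(\log X)=\Omega(\kappa(n,\delta))$. ∎

*Proof of Theorem 4.2.* If $\mathsf E_tF[\sigma]=A$, apply Theorem 4.1(1) to the times of cost at most $2A$, with $\delta=1/2$. Monotonicity and homogeneity give $\mathsf M_tF[\tau]=O(\log\log n)\cdot A$.

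For the lower bound, fix an integer $K\ge2$. Use Lemma 4.5 with $r=4K+2$ and $M=\lceil B\ln K\rceil$. Then $\log\log N=O(K)$, and at most a $1/K$ fraction of the times lie outside $G$. Put $\omega(g)=1$ for $g\in G$ and $\omega(g)=K$ otherwise, and define the homogeneous cost
$$F(x)=\min_{0\le g<N}\ \omega(g)\max_e\frac{x_e}{T_\sigma(e,g)} .$$
Since $F(T_\sigma(g))\le\omega(g)$, we have $\mathsf E_tF[\sigma]\le2$.

By the lemma, every schedule $\tau$ has a time $t$ at which, for $x=T_\tau(t)$, the inner maximum exceeds $K$ for all $g\in G$. For every other $g$ it is at least $1$, as the element $e=g$ shows. Thus $\mathsf M_tF[\tau]\ge K$, and the time gap is at least $K/2$. ∎

### 4.4 Two witnesses

*Proof of Theorem 4.3.* We return to $N=2^L$ as in Section 4.1, and put $\eta=1/(4L)$. Each epoch of generation $i$ will have two sources $v,v'$ with
$$\gamma(v)+\gamma(v')\ge3/2-i\eta .\tag{2}$$
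Both sources of the root are $[0,N)$. The right side of (2) exceeds $1$, so both sources of a singleton epoch are good.

Consider an epoch $I$ of level $\ell\ge1$. The *gain* of a block $u$ in the source $v$ is $\gamma(u)-\gamma(v)$, and similarly for $v'$. For $0\le j\le\ell$, let $c_j$ be the largest gain of a level-$j$ block in either source, and fix a block $w_j$ that attains it. Call the other source *active at level $j$*. We have $0=c_\ell\le\dots\le c_0\le1$.

Call a level-$j$ block $J\subseteq I$ *served* if it has a candidate $u$ in the active source with gain at least $-c_j-\eta$. The pair $(w_j,u)$ then has total gain at least $-\eta$.

*Choosing the rotations.* Group the levels by the value of $\lceil\log(c_j+\eta)\rceil$. There are $O(\log(2L))$ groups. Within a group, $c<c_j+\eta\le2c$ for some $c>0$.

Take a uniform point of either source. The gains of the blocks containing it, from level $\ell$ down to the lowest level of the group, form a martingale that starts at $0$ and is at most $2c$. By optional stopping, it falls below $-c$ with probability at most $2/3$. Call the point *safe* for the group if this does not happen.

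Choose $k_0$ independent random rotations for each source. Call $t\in I$ *lucky* if, for every group and for each source, some rotation maps $t$ to a safe point. By a union bound, $k_0=O(\log\log(4L))$ makes each $t$ lucky with probability at least $1/2$. Fix rotations for which at least half of $I$ is lucky. Every block in $I$ that contains a lucky time is served.

*Choosing the parts.* The block $I$ is served. Halve blocks repeatedly, stopping at singletons and at blocks that are not served. A served singleton takes its pair $(w_0,u)$ as sources. A block that is not served has a served parent, with a pair $(w_j,u)$. It takes as sources the half of $w_j$ and the half of $u$ with larger $\gamma$. In both cases (2) is preserved.

Every lucky time forms a singleton part. By induction, the load is at most $3$, since $1+\frac12\cdot1+\frac12\cdot3=3$.

Let $\Gamma(t)$ consist of the two good times that are the sources of $\{t\}$. The sources along the chain of $t$ form two nested sequences. At each step, (∗) applies to the source taken from the active side, so one member of $\Gamma(t)$ tracks that step. Lemma 4.4, with $k=4k_0$ and $R=3$, gives the first claim.

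For a monotone norm with time average $A$, let $G$ be the times of cost at most $4A$. Then
$$F(T_\tau(t))\le K\big(F(T_\sigma(g))+F(T_\sigma(g'))\big)\le8KA .\qquad∎$$

### Summary of relations

| Cost at a fixed time | Upper bound | Lower bound |
|---|---|---|
| $\max_ep_eT(e,t)$ | $17$ | $2$ |
| Weighted $\ell_r$ norms, $1\le r\le\infty$ | $O(1)$ | $2$ |
| Monotone norms | $O(\log\log\log n)$ | $2$ |
| Monotone homogeneous costs | $O(\log\log n)$ | $\Omega(\log\log n)$ |

*Table 1: Bounds on the supremum of the time gap over each class of costs.*

## 5 Related work

The model and the objectives $\mathsf E_t\mathsf M_e$ and $\mathsf M_e\mathsf M_t$ are from [1]. Its R-Tree scheduler bounds the ratio in Theorem 3.2 by $O(\log n+\log\ell)$, where $\ell$ is the largest number of tests that contain one element. That argument passes through the memoryless optimum, which [1] shows can be smaller than both deterministic optima by a factor of $\Omega(\log n)$. Our constructions start from a deterministic schedule and so avoid this loss.

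Cohen, Kaplan and Mansour [2] bound the ratio between continuous and one-time optima by $O(\log n)$. A one-time schedule corresponds to a single good time. Theorems 3.3 and 4.1 show how the overhead falls when good times are frequent.

With singleton tests, $\mathsf M_e\mathsf M_t$ is the bamboo garden trimming problem [6], which is closely related to pinwheel scheduling. Kleinberg and Mishra [7] prove NP-hardness for both problems and give an approximation scheme for the latter. In the singleton case, probe frequencies determine the optimum up to a constant factor, which fails for subset tests. Subsets also appear as activation sets in work on the age of information, where Talak, Karaman and Modiano [8] study long-run average objectives.

Our tools have classical origins. Necklace bisection is treated in [3, 9], and Stromquist and Woodall [4] find a bounded number of intervals that carry a prescribed share of several measures. The load condition is a Carleson packing condition, and our stopping rules resemble the corona decompositions of David and Semmes [10]. The shift by one third in Appendix B is a standard device for dyadic grids.

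## Conclusion

For the maximum weighted detection time, and for all weighted $\ell_r$ norms, a guarantee at every time costs only a constant factor more than a guarantee on average. For general monotone homogeneous costs, the worst factor is $\Theta(\log\log n)$. Two questions remain open. The best constant in Theorem 3.2 lies between $2$ and $17$, and we do not know whether the time gap of monotone norms is bounded.

## Appendix A. Replay schedules: proof of Lemma 4.4

We group probes into *rounds*. A *job* asks for one test to be performed within a given interval of rounds, its *window*.

For each epoch $I=[a,a+|I|)$ with $|I|\ge2$ and each of its offsets $o$, create the following jobs, omitting those with $x+o<0$.

1. For every $x\in[a,a+6|I|)$, perform $\sigma_{x+o}$ in a round of $[x,x+d(x)]$. Here $d(x)$ is the minimum of $\max\{|J|,\operatorname{dist}(x,J)\}$ over the parts $J$ of $I$.
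2. For every part $J=[b,b+|J|)$ of $I$ and every $x\in[b-4|J|,b+|J|)$, perform $\sigma_{x+o}$ in a round of $[b+|J|,b+2|J|)$.

All windows lie in $[0,12N)$.

*The jobs suffice.* Suppose that $g$ tracks step $i$ of $t$ with offset $o$. Put $I=I_i$ and $J=I_{i+1}$, and let $|J|\le h\le|I|$. We claim that all of $\sigma[g,g+h)$ is performed in rounds $[t,t+10h)$.

For $p\in[g,g+h)$, the number $x=p-o$ lies in $(t-4|J|,t+5h)$. If $x<t$, a job of the second kind performs $\sigma_p$ in rounds $(t,t+2|J|)$. If $x\ge t$, then $x<a+6|I|$ and $d(x)\le5h$, so a job of the first kind performs it in rounds $[t,t+10h)$.

*The jobs fit.* Let $Z$ be an interval of $z$ rounds, and let $\lambda$ be the power of two in $[z,2z)$. We count the jobs whose windows lie in $Z$.

Each such job has an associated part $J$ with $|J|\le\lambda$ and $\operatorname{dist}(J,Z)\le\lambda$. For a job of the first kind, this is a part that attains $d(x)$. Hence $J$ lies in one of at most four blocks $Y$ of length $\lambda$. Fix one of them. Summing the load bound over the maximal epochs in $Y$ shows that the epochs in $Y$ have total length at most $R\lambda$.

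- Jobs of the second kind with $J\subseteq Y$ number at most $5kR\lambda$.
- Jobs of the first kind from epochs $I\subseteq Y$ number at most $6kR\lambda$.
- Among the epochs that properly contain $Y$, only the smallest can have a part inside $Y$. It has at most $kz$ jobs of the first kind with $x\in Z$.

The total is at most $4(22kR+k)z\le92kRz$. Since all windows are intervals, it is enough to check Hall's condition on intervals. So the jobs can be assigned to rounds with at most $C=\lceil92kR\rceil$ jobs per round.

*The schedule.* Reduce round numbers modulo $N$, which leaves at most $12C$ jobs per round. Add one more probe to each round so that these $N\ge n$ extra probes cover all elements. Pad every round to $C'=12C+1$ probes, and let $\tau$ cycle through the $N$ rounds.

Given a time $t'$, let $t$ be the number, modulo $N$, of the first round that starts at or after $t'$. Fix $e$ and put $h=\max_{g\in\Gamma(t)}T_\sigma(e,g)$.

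If $h>N$, the extra probes give $T_\tau(e,t')\le C'(N+1)\le C'h$. Otherwise, choose a step $i$ with $|I_{i+1}|\le h\le|I_i|$ and a time $g\in\Gamma(t)$ that tracks it. Then $\sigma[g,g+h)$ covers $e$, so $T_\tau(e,t')\le C'(10h+1)\le11C'h$. ∎

## Appendix B. Proof of Theorem 3.3

Let $G$ be the given set of times and let $N=2^L\ge n$. We may assume that $|G\cap[0,N)|\ge\delta N$.

### B.1 Splitting the cost by scale

For a set $S$ of tests and $j\ge1$, define
$$\psi_j(S)=\sum_{e\text{ not covered by }S}\big(f_e(2^j)-f_e(2^{j-1})\big).$$
This is nonincreasing in $S$. Telescoping for each element gives
$$\sum_{j\ge1}\psi_j(\sigma[g,g+2^j))\le A-F(\mathbf 1)\quad\text{for }g\in G.\tag{3}$$
For any schedule $\tau$ and positive integer $K'$, it also gives
$$F\big(\lceil T_\tau(t)/(2K')\rceil\big)\le F(\mathbf 1)+\sum_{j\ge1}\psi_j(\tau[t,t+K'2^j)).\tag{4}$$
To see (4), suppose that $e$ is uncovered exactly for $j=1,\dots,i$, where $i\ge0$. It then contributes $f_e(2^i)$ to the right side, and $T_\tau(e,t)\le K'2^{i+1}$.

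### B.2 Grouping the scales

Let $g$ be uniform in $G\cap[0,N)$, and let $Y_j$ be the level-$j$ block that contains it. Writing $\mathrm H$ for entropy in bits, put $D_j=L-j-\mathrm H(Y_j)$. Then
$$\log(1/\delta)\ge D_0\ge D_1\ge\dots\ge D_L=0 .$$
Group the levels $1,\dots,L$ into *bands* by the value of $\lfloor D_j\rfloor$. There are at most $\log(2/\delta)$ bands. Each is an interval $[a,b]$ of levels with
$$\mathrm H(Y_a\mid Y_b)>b-a-1.\tag{5}$$

Fix a band. Let $c$ be the expectation of $\sum_{j=a}^b\psi_j(\sigma[g,g+2^j))$. By (3), the values $c$ of all bands sum to at most $A-F(\mathbf 1)$.

Call a good time *cheap* if its sum over the band is at most $2c$. Call a level-$a$ block cheap if it contains a cheap time. By Markov's inequality, $Y_a$ is cheap with probability at least $1/2$.

In some level-$b$ block $W$, at least $1/16$ of the level-$a$ blocks are cheap. Otherwise, revealing first whether $Y_a$ is cheap would give
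$$\mathrm H(Y_a\mid Y_b)\le1+(b-a)-\tfrac12\cdot4,$$
contrary to (5).

### B.3 Scheduling one band

View $W$ as a real interval, and let $X$ be the union of its cheap level-$a$ blocks. Fix a cheap time in each of these blocks. For $x\in X$, let $g(x)$ be the time fixed in its block.

For $a\le j\le b$, put $\phi_j(x)=\psi_j(\sigma[g(x),g(x)+2^j))$ on $X$ and $\phi_j=0$ elsewhere. Then $\sum_j\phi_j\le2c$ everywhere.

Bisect $W$ recursively by Lemma 3.1 with $r=4$. On a piece of length $2^m$, use the functions
$$1,\qquad \mathbf 1_X,\qquad \sum_{j:\,j+11<m}\phi_j .$$
Write $\langle\phi\rangle_P=\int_P\phi\,/\,|P\cap X|$. Both halves of a piece inherit its average of the third function. Along any nested chain $W=P_b\supset\dots\supset P_0$ with $|P_m|=2^m$, these averages telescope to give
$$\sum_{j=a}^{b-11}\langle\phi_j\rangle_{P_{j+11}}=\Big\langle\sum_{j=a}^{b-11}\phi_j\Big\rangle_W\le2c.\tag{6}$$

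Let $a\le j\le b-11$, let $P$ be a piece of length $2^{j+11}$, and let $Z$ be one of its four grandchildren. Then $|Z\cap X|=|P\cap X|/4\ge32\cdot2^j$.

Since $Z$ has at most four components, the points $x\in Z$ with $[x-2^j,x+2^{j+1})\not\subseteq Z$ have measure at most $12\cdot2^j$. For every other $x\in Z\cap X$, the probes of $Z$ include $\sigma[g(x),g(x)+2^j)$. Such points form at least half of $Z\cap X$. Therefore
$$\psi_j(\text{probes of }Z)\le2\langle\phi_j\rangle_Z\le8\langle\phi_j\rangle_P.\tag{7}$$

Fix a cheap time $g_0$ and put $s=\lfloor2^b/3\rfloor$. In round $\rho$, the band performs the probes of the unit pieces numbered $\rho$ and $\rho+s$ modulo $2^b$, together with the test $\sigma_{g_0+(\rho\bmod2^b)}$. This is at most nine probes.

Fix $\rho$, and let $S_j$ be the set of tests that the band performs in rounds $[\rho,\rho+2^{j+11})$.

Suppose first that $m=j+11\le b$. The residue of $s$ modulo $2^m$ is $\lfloor2^m/3\rfloor$ or $\lfloor2^{m+1}/3\rfloor$. So $\rho$ and $\rho+s$ cannot both lie in the last quarter modulo $2^m$. Take one that does not, and let $P$ be the piece of length $2^m$ containing its unit piece. All probes of the last grandchild of $P$ belong to $S_j$, so $\psi_j(S_j)\le8\langle\phi_j\rangle_P$ by (7). As $j$ varies, these pieces $P$ lie on two nested chains. By (6), these levels contribute at most $32c$ in total.

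If $j+11>b$, then $S_j\supseteq\sigma[g_0,g_0+2^j)$. Since $g_0$ is cheap, these levels contribute at most $2c$. Hence, for every $\rho$,
$$\sum_{j=a}^b\psi_j(S_j)\le34c.\tag{8}$$

### B.4 Combining the bands

Each round of $\tau$ performs the probes of all bands, and one probe from a cycle of $N$ tests that covers all elements. Pad the rounds to a common length $C\le9\log(2/\delta)+1$, and put $K'=2^{12}C$.

Given a time $t$, let $\rho$ be the first round that starts at or after $t$. The window $\tau[t,t+K'2^j)$ contains all the rounds in $[\rho,\rho+2^{j+11})$. For $j>L$, it covers every element. Combining (4) and (8),
$$F\big(\lceil T_\tau(t)/(2K')\rceil\big)\le F(\mathbf 1)+34\big(A-F(\mathbf 1)\big)\le34A .$$
The theorem follows with $K=2K'=O(\log(2/\delta))$. ∎
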